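\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}_{\gamma,\omega}}

\begin{document}

\begin{center}
{\Large\textbf{On the Number of Levels in the Multi-Level\\[2pt]
Preconditioned AOR Method for M-Matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{center}{\bf Abstract}\end{center}

Let $A=I-L-U$ be a nonsingular M-matrix of order $n$ with $\rho(A^{-1})\le\kappa$.
Preconditioners $I+L(\alpha)+U(\alpha)$ with $\alpha_{ij}\in[0,1]$ can be applied one after
another, each built from the current matrix. We ask how many such levels are needed, in the
worst case, to bring the spectral radius of the AOR method ($0\le\gamma\le1$, $0<\omega\le1$)
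down to $1-\omega/2$. We determine this number up to an absolute constant factor for all
$n\ge3$ and $\kappa\ge5$. With $k=\log_2(\ln\kappa/\ln n)$, it is asymptotic to
$k\ln n/\ln k$ when $k$ and $\ln n/\ln k$ tend to infinity. For $\kappa=2^n$ the optimal number
is thus $(1+o(1))(\log_2n)^2/\log_2\log_2n$, whereas repeated use of $I+L+U$ needs $(1+o(1))n$
levels in the worst case. The lower bounds hold for symmetric diagonally dominant matrices,
and the upper bounds use only the parameters $0$ and $1$.

\bigskip
\noindent\textit{AMS Subject Classification:} 65F10, 65F08, 60J10.\\
\noindent\textit{Keywords:} Multi-level preconditioner, AOR iterative method, M-matrix,
Random walk, Lower bound.

\section{Introduction}

Let $Ax=b$ be a linear system of order $n$ whose matrix has the form
\begin{equation}\label{A}
A=I-B,\qquad B=(b_{ij})=L+U\ge0,\qquad \rho(B)<1,
\end{equation}
with $L$ strictly lower and $U$ strictly upper triangular. These are exactly the nonsingular
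M-matrices with unit diagonal \cite{BP}. Throughout, $0\le\gamma\le1$ and $0<\omega\le1$. The
iteration matrix of the AOR method \cite{Had} is then nonnegative:
\[
\LL=I-\omega(I-\gamma L)^{-1}A=(1-\omega)I+\omega(I-\gamma L)^{-1}[(1-\gamma)L+U].
\]
We measure the distance of $A$ from singularity by
\[
\kappa(A)=\rho(A^{-1})=\frac1{1-\rho(B)}.
\]
For symmetric $A$ this is within a factor $2$ of the spectral condition number.

Many preconditioners for this method, including those of \cite{Mil,GJS,NT}, belong to the
class
\begin{equation}\label{P}
P=I+L(\alpha)+U(\alpha)=I+Q,\qquad q_{ij}=\alpha_{ij}b_{ij},\qquad 0\le\alpha_{ij}\le1.
\end{equation}
No member of the class increases $\rho(\LL)$; see Wang and Song \cite{WS} and Song \cite{Song}.
We have $PA=I-W$ with $W=B-Q+QB\ge0$, and $PA$ is again a nonsingular M-matrix
\cite[Theorem 2.1]{SHB}. If $\Delta$ is the diagonal part of $W$, then
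\begin{equation}\label{level}
A'=(I-\Delta)^{-1}PA=I-B',\qquad B'=(I-\Delta)^{-1}(W-\Delta),
\end{equation}
has the form \eqref{A} and the same AOR iteration matrix as $PA$. We call the passage from $A$
to $A'$ a \emph{level}. It can be repeated, with new parameters each time.

Salkuyeh, Hasani and Beik \cite{SHB} argued for the choice $\alpha_{ij}=1$, that is $P=I+L+U$, at
a single level. We do not use that comparison. They closed by proposing to compare
$\alpha_{ij}=1$ with other choices in the multi-level block method of Dou and Yin \cite{DY}. This
suggests the following question about the point method: \emph{how many levels are needed to
make the iteration fast, if the parameters are chosen as well as possible?}

Two upper bounds are classical in substance. The choice $\alpha_{ij}=1$ squares $B$, so about
$\log_2\kappa(A)$ levels suffice. Gauss--Jordan elimination belongs to the class, so $n-1$ levels
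suffice. In a similar direction, Arenas, Castillo and Yong \cite{ACY} showed that finitely many
steps of the preconditioner $I+S_{\max}$ annihilate the Gauss--Seidel matrix of a diagonally
dominant Z-matrix. We know of no earlier lower bound for arbitrary sequences of levels.

Write $\kappa=n^{2^k}$, where $n\ge3$ and $\kappa\ge5$. We prove that the worst-case number of
levels over all $A$ with $\kappa(A)\le\kappa$ (Definition \ref{def}) satisfies
\[
m(n,\kappa)\asymp\ln\kappa\ \ (k\le5),\qquad
m(n,\kappa)\asymp\frac{k\ln n}{\ln k}\ \ (5\le k\le n+2),
\]
and equals $n-1$ for $k\ge n+2$. Here $\asymp$ means equality up to absolute constant factors.
In the middle range the ratio of the two sides tends to $1$ if $k\to\infty$ and
$\ln n/\ln k\to\infty$. Hence $I+L+U$ has the optimal worst-case order while $\kappa$ is bounded by
a fixed power of $n$. Beyond that range it does not: its level count is of order $2^k\ln n$.

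The closest techniques come from Laplacian solvers. Peng and Spielman \cite{PS} use repeated
squaring. Kyng et al.\ \cite{KLPSS} and Peng and Song \cite{PZ} square a diagonally dominant
principal block and recurse on its complement, and we borrow this idea. Their solvers use
symmetric or Eulerian structure and pass to approximate Schur complements. They therefore lie
outside the class \eqref{P}, and our lower bound does not apply to them. We also use the
probabilistic meaning of elimination \cite{GTH}, random hitting sets for paths \cite{UY}, and
random sets that isolate the elements of a small set, as in superimposed codes \cite{KS} and
color-coding \cite{AYZ}.

We now fix the terminology and record some elementary estimates. We write $V=\{1,\dots,n\}$,
and $\one$ denotes the vector of ones.

\begin{definition}\label{def}
A matrix \eqref{A} is \emph{fast} if $\rho(\LL)\le1-\omega/2$. The number $m(n,\kappa)$ is the least
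$m$ such that every matrix \eqref{A} of order $n$ with $\kappa(A)\le\kappa$ can be made fast by at
most $m$ levels, whose parameters may depend on $A$. The number $\hat m(n,\kappa)$ is defined in
the same way, with $\alpha_{ij}=1$ at every level.
\end{definition}

For the Jacobi and Gauss--Seidel methods, fast means that the spectral radius is at most
$1/2$. All our bounds are independent of $\gamma$ and $\omega$. Both numbers are nondecreasing in
$n$, because $A$ can be replaced by $A\oplus I$.

\begin{lemma}\label{basic}
Let $A$ be as in \eqref{A}.
\begin{enumerate}
\item[(a)] If $\rho(B)\le1/2$, then $A$ is fast.
\item[(b)] If $0\le A\one\le\delta\one$, then $\rho(\LL)\ge1-\omega n\delta$.
\item[(c)] The level with all $\alpha_{ij}=1$ gives $\rho(B')\le\rho(B)^2$.
\item[(d)] If $B\one\le\mu\one$ with $\mu\le1$, then $B'\one\le\mu\one$ after every level.
\end{enumerate}
\end{lemma}

\begin{proof}
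For $\rho(B)<\mu<1$, the vector $x=(\mu I-B)^{-1}\one$ is positive and
\begin{equation}\label{x}
Bx\le\mu x.
\end{equation}
Since $(I-\gamma L)^{-1}\ge I$, we get $\LL x\le(1-\omega(1-\mu))x$. If $W=B^2$, we also get
$(W-\Delta)x\le\mu^2(I-\Delta)x$. Letting $\mu\to\rho(B)$ proves (a) and (c). In (b) we have
$L\one\le\one$ and $L^n=0$. Hence $(I-\gamma L)^{-1}\one\le n\one$ and
$\LL\one\ge(1-\omega n\delta)\one$. In (d) we have $W\one\le B\one$, so
$(W-\Delta)\one\le\mu(I-\Delta)\one$.
\end{proof}

Section 2 treats $I+L+U$ first, then the lower bound, then the upper bound, and ends with an
explicit rule for diagonally dominant matrices. Section 3 gives an example, and Section 4
lists some open points.

\section{Main results}

For $S\subseteq V$, let $[S]$ denote the level with $\alpha_{ij}=1$ for $j\in S$ and $\alpha_{ij}=0$
for $j\notin S$. We begin with the two classical strategies.

\begin{theorem}\label{classical}
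For $3\le N\le n$ and $\kappa>1$,
\[
\frac{\ln(\kappa/(2N))}{\ln\bigl(2(N-1)/(N-2)\bigr)}\le\hat m(n,\kappa)\le\lceil\log_2\kappa\rceil .
\]
Moreover, $m(n,\kappa)\le\min\{n-1,\lceil\log_2\kappa\rceil\}$.
\end{theorem}

\begin{proof}
The bound $\lceil\log_2\kappa\rceil$ follows from Lemma \ref{basic}(a),(c) and
$(1-1/\kappa)^\kappa<1/2$. The level $[\{v\}]$ annihilates column $v$ of $B$, and zero columns stay
zero. After $[\{1\}],\dots,[\{n-1\}]$ we therefore have $\rho(B)=0$.

For the lower bound, let $B$ have order $N$ and all off-diagonal entries equal to $\mu/(N-1)$.
With $\alpha_{ij}=1$, the matrix $B'$ has the same form, and
\begin{equation}\label{complete}
1-\mu'=\frac{1-\mu^2}{1-\mu^2/(N-1)}\le\frac{2(N-1)}{N-2}\,(1-\mu).
\end{equation}
Start from $1-\mu=1/\kappa$. By Lemma \ref{basic}(b), the matrix is not fast while
$1-\mu<1/(2N)$.
\end{proof}

The lower bound for arbitrary parameters uses nested clusters that are coupled more and more
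weakly. We shall show that little progress is possible at one scale until the scale below it
has been eliminated.

Let $w\ge3$ and $r\ge1$, and identify the index set with $\{1,\dots,w\}^r$ in any order. For
$0\le s\le r$, the \emph{$s$-cluster} $K_s(i)$ consists of the indices that agree with $i$ in the
last $r-s$ coordinates. For a matrix \eqref{A} with $B\one\le\one$ and an index set $H$, put
\[
f_i(H)=1-\sum_{j\in H}b_{ij}\in[0,1],\qquad p_s(i)=f_i(K_s(i)).
\]
Thus $p_0(i)=1$ and $p_r(i)=(A\one)_i$. For $1\le s\le r$, $d\ge1$ and $0<\theta\le1$, we say that
$\mathcal P_s(d,\theta,\delta)$ holds if
\[
p_s(i)\le\delta\,p_{s-1}(i)\qquad\text{and}\qquad f_i(H)\ge\theta\,p_{s-1}(i)
\]
for every $i$ and every union $H$ of at most $d$ of the $(s-1)$-clusters with $i\in H$.

\begin{lemma}\label{invariant}
Suppose that $B\one\le\one$ and that $\mathcal P_s(d,\theta,\delta)$ holds. Apply an arbitrary level.
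\begin{enumerate}
\item[(a)] If $d\ge2$, then $B'$ satisfies $\mathcal P_s(d-1,\theta^2,2\delta/\theta)$.
\item[(b)] If $p_{s-1}(j)\le\eta<1$ for all $j$, then $B'$ satisfies
$\mathcal P_s\bigl(d,(1-\eta)\theta,(1-\eta)^{-2}\delta\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$. For $H\ni i$, let $g(H)$ be the sum of the entries of row $i$ of $PA$ over $H$. Then
$g(H)=(1-\Delta_{ii})f'_i(H)$, where $f'$ refers to $B'$. So it is enough to prove the required
inequalities for $g$. We have
\[
g(H)=f_i(H)+\sum_{j\in H}q_{ij}f_j(H)-\sum_{j\notin H}q_{ij}\bigl(1-f_j(H)\bigr),
\qquad \sum_{j\notin H}q_{ij}\le f_i(H).
\]
Hence, if $0\le\lambda\le1$ and $f_j(H)\ge\lambda$ for all $j\notin H$, then
\begin{equation}\label{g}
\lambda f_i(H)+\sum_{j\in H}q_{ij}f_j(H)\le g(H)\le f_i(H)+\sum_{j\in H}q_{ij}f_j(H).
\end{equation}
Write $p=p_{s-1}$, $K=K_{s-1}(i)$ and $Z=p(i)+\sum_{j\in K}q_{ij}p(j)$. By \eqref{g}, $g(K)\le Z$.

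Let $H\ni i$ be a union of $(s-1)$-clusters, at most $d-1$ of them in case (a) and at most $d$ in
case (b). For $j\notin H$,
\[
f_j(H)=f_j\bigl(H\cup K_{s-1}(j)\bigr)+1-p(j).
\]
In case (a) this is at least $\theta p(j)+1-p(j)\ge\theta$. In case (b) it is at least $1-\eta$. So
\eqref{g} applies with $\lambda=\theta$ and $\lambda=1-\eta$, respectively. It gives
\[
g(H)\ge\lambda\theta Z\ge\lambda\theta\,g(K),\qquad\text{and, for $H=K$,}\qquad g(K)\ge\lambda Z.
\]
Finally, put $\eta=1$ in case (a). In both cases,
\[
g(K_s(i))\le\delta\Bigl(Z+\sum_{j\notin K}q_{ij}p(j)\Bigr)\le\delta\bigl(Z+\eta p(i)\bigr)
\le\frac{(1+\eta)\delta}{\lambda}\,g(K).
\]
This proves (a). It also proves (b), since $(1+\eta)/(1-\eta)\le(1-\eta)^{-2}$.
\end{proof}

\begin{theorem}\label{lower}
Let $w\ge3$ and $r\ge1$ be integers, and let $N=w^r$. There is a symmetric matrix \eqref{A} of order
$N$, with $A\one=\kappa(A)^{-1}\one$ and $\kappa(A)\le N^{2^{w+2}}$, such that
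\[
\rho(\LL)\ge1-\frac{\omega}{4w}
\]
after every sequence of at most $r(w-2)$ levels. Consequently, $m(n,\kappa)\ge r(w-2)+1$ whenever
$n\ge N$ and $\kappa\ge N^{2^{w+2}}$.
\end{theorem}

\begin{proof}
Put
\[
\xi=\frac1{4w},\qquad\varepsilon=(2w)^{-2^w},\qquad
\varepsilon_1=\dots=\varepsilon_{r-1}=\varepsilon,\qquad\varepsilon_r=\varepsilon/N.
\]
In row $i$ of $B$, spread the mass $\varepsilon_1\cdots\varepsilon_{s-1}(1-\varepsilon_s)$ uniformly over
$K_s(i)\setminus K_{s-1}(i)$, for $s=1,\dots,r$. Then $B$ is symmetric and
$p_s(i)=\varepsilon_1\cdots\varepsilon_s$. The row sums are constant, and
$\kappa(A)=N\varepsilon^{-r}\le N^{2^{w+2}}$ because $2w\le w^2$.

A union $H\ni i$ of at most $w-1$ of the $(s-1)$-clusters misses one of the $w$ such clusters in
$K_s(i)$. Hence $f_i(H)\ge p_{s-1}(i)(1-\varepsilon_s)/(w-1)\ge p_{s-1}(i)/w$. So
$\mathcal P_s(w-1,1/w,\varepsilon_s)$ holds initially for every scale $s$.

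The level with all $\alpha_{ij}=0$ changes nothing, so we may assume that there are exactly
$r(w-2)$ levels. Divide them into $r$ phases of $w-2$ levels each. At each level of phase $u$ we
apply Lemma \ref{invariant}(a) to scale $u$, and Lemma \ref{invariant}(b) with $\eta=\xi^{s-u}$ to
every scale $s>u$. The scales below $u$ are no longer tracked. The condition $B\one\le\one$
persists by Lemma \ref{basic}(d), and $d\ge2$ whenever (a) is used. Since $p_{u-1}\le1$, the
hypothesis $p_{s-1}\le\xi^{s-u}$ holds provided the current values of $\delta$ at the scales
$u,\dots,s-1$ are at most $\xi$. By induction on the level, it remains to check that the
recurrences never produce a value $\delta>\xi$.

The values of $\eta$ used at scale $s$ add up to at most $w(\xi+\xi^2+\cdots)\le1/2$. The product of
the factors $1-\eta$ is therefore at least $1/2$. Up to the start of phase $s$, this scale has
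$\theta\ge1/(2w)$ and $\delta\le4\varepsilon_s$. After $l\le w-2$ levels of phase $s$ it has
$\theta\ge(2w)^{-2^l}$ and
\[
\delta\le4\varepsilon_s\,2^l(2w)^{2^l-1}\le\xi\varepsilon_s\,2^{w+1}(2w)^{2^{w-2}}
\le\xi\varepsilon_s/\varepsilon\le\xi.
\]
Here we used $2^{w+1}\le(2w)^w$ and $w+2^{w-2}\le2^w$. This completes the check.

At the end of phase $r$ we obtain $0\le A\one\le(\xi\varepsilon_r/\varepsilon)\one=(\xi/N)\one$ for the
current matrix. Lemma \ref{basic}(b) gives the assertion.
\end{proof}

For the upper bound we describe the levels $[S]$ by random walks. Suppose that $B\one\le\mu\one$
with $\mu<1$. A \emph{$B$-walk} moves from $i$ to $j$ with probability $b_{ij}$ and stops with the
remaining probability. It produces a \emph{word}, by which we mean a finite sequence
$x_0x_1\cdots x_N$ of letters from $V$ in which adjacent letters differ. The \emph{$S$-thinning} of
a word consists of two passes.
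\begin{enumerate}
\item[(i)] From left to right, delete position $l\ge1$ if $x_l\in S$ and position $l-1$ has not been
deleted.
\item[(ii)] In what remains, keep only the first position of each run of equal letters.
\end{enumerate}
After pass (i), a retained letter $i$ is followed by $j$ with probability $W_{ij}$, whatever
happened earlier. Pass (ii) turns these probabilities into $W_{ij}/(1-W_{ii})$ for $j\ne i$. By
\eqref{level}, \emph{the $S$-thinning of a $B$-walk is a $B'$-walk, where $B'$ results from the
level $[S]$.}

The positions left after several thinnings are called \emph{survivors}. Position $0$ always
survives, and whether position $l$ survives depends only on $x_0\cdots x_l$. We say that $R\subseteq V$
is \emph{separated} by $S_1,\dots,S_h$ if for each $v\in R$ there is a $c$ with $S_c\cap R=\{v\}$.
Subsets of separated sets are separated.

\begin{lemma}\label{words}
Let a word be thinned successively by $S_1,\dots,S_h$.
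\begin{enumerate}
\item[(a)] An interval of positions whose set of letters is separated contains at most one
survivor.
\item[(b)] If $x_l$ lies in none of the sets $S_c$, then the last survivor at or before $l$ carries
the letter $x_l$.
\item[(c)] Let $S_1=\dots=S_h=F$. If a position $l\ge1$ with $x_l\in F$ survives, then $l\ge2^h$ and
$x_{l-2^h+1},\dots,x_l\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R$ be the set of letters of the interval, and suppose that $l'<l$ are survivors in it.
Choose $c$ with $S_c\cap R=\{x_l\}$. Just before the $c$th thinning, the remaining position that
precedes $l$ lies in the interval. Its letter differs from $x_l$, so it is not in $S_c$. Pass (i)
keeps that position and therefore deletes $l$, a contradiction.

(b) Pass (i) never deletes this letter. If pass (ii) deletes a copy of it, the nearest retained
position to the left carries the same letter. The claim follows by induction on $h$.

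(c) For a position of the current word, let $\ell$ be the number of consecutive positions ending
there whose letters are in $F$, position $0$ not being counted. In each maximal stretch of such
positions, pass (i) deletes exactly the first, the third, and so on. It deletes nothing else.
So it halves $\ell$ at each retained position. Pass (ii) keeps one letter of every run, so it
cannot join two stretches and does not increase $\ell$. A final value $\ell\ge1$ thus requires an
initial value $\ell\ge2^h$.
\end{proof}

From now on, for an integer $w\ge16$, put
\begin{equation}\label{hpsi}
h=\lceil6w\ln w\rceil,\qquad\psi=\frac{5+\ln w}{w}\le\frac12.
\end{equation}
Given $E\subseteq V$, we draw sets $C,S_1,\dots,S_h$ as follows, all choices being independent. The set
$C$ contains $E$, and contains each other index with probability $(\ln w)/w$. Each of the sets
$S_1^0,\dots,S_h^0$ contains each index with probability $1/w$, and $S_c=S_c^0\setminus C$. A word is
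\emph{clean} if the letters that precede its first letter from $C$ form a set separated by
$S_1,\dots,S_h$. If the word avoids $C$, this refers to all its letters.

\begin{lemma}\label{clean}
Let $X$ be a random word independent of the sets. With probability at least $1-4/w$, the sets are
such that $X$ is clean with conditional probability at least $1/2$.
\end{lemma}

\begin{proof}
By Markov's inequality, it is enough to show that a fixed word fails to be clean with
probability at most $2/w$. Let $R$ consist of its first $w$ distinct letters, or of all its letters
if there are fewer. For $v\in R$, the event $S_c^0\cap R=\{v\}$ has probability at least
$w^{-1}(1-1/w)^{w-1}\ge1/(3w)$. So $R$ fails to be separated by the sets $S_c^0$ with probability at
most $w\exp(-h/(3w))\le1/w$. If $|R|=w$, then $R$ avoids $C$ with probability at most
$(1-(\ln w)/w)^w\le1/w$. Outside these two events, the letters before the first letter from $C$
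lie in $R\setminus C$, and this set is separated by $S_1,\dots,S_h$.
\end{proof}

In the next proof, each stage consists of the levels $[S_1],\dots,[S_h]$ followed by $t$ copies of
a level $[F]$. A single stage need not eliminate $F$ to accuracy $1/\kappa$. Instead, its effect
is measured by a concave function of the column sums of $A^{-1}$.

\begin{theorem}\label{upper}
Let $w\ge16$ be an integer, let $0<\nu\le1$, and put $t=\lceil\log_2(2+\nu^{-1}\log_2w)\rceil$. Every
matrix \eqref{A} of order $n$ with $\kappa(A)\le\kappa$ can be made fast by at most
\begin{equation}\label{ub}
(h+t)\left\lceil\frac{\ln n+\nu\ln(2\kappa)}{\ln(1/\psi)}\right\rceil
\end{equation}
levels of the form $[S]$.
\end{theorem}

\begin{proof}
Levels commute with similarity by a positive diagonal matrix, and such a similarity preserves
$\rho(B)$. By \eqref{x} we may therefore assume that $B\one\le(1-1/(2\kappa))\one$. This persists by
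Lemma \ref{basic}(d). For the current matrix define
\[
u^T=\one^TA^{-1},\qquad y=u-\one=B^Tu,\qquad\Phi=\sum_{v\in V}y_v^{\,\nu}.
\]
Since $A^{-1}\one\le2\kappa\one$, concavity gives $\Phi\le n(2\kappa)^\nu$. If $\Phi\le1$, then $y\le\one$, so
$B^Tu\le u/2$ and $\rho(B)\le1/2$. It therefore suffices to find $h+t$ levels that multiply $\Phi$ by
at most $\psi$.

\smallskip
\emph{Step 1: time reversal.} Give the word $x_0\cdots x_N$ the weight
$b_{x_0x_1}\cdots b_{x_{N-1}x_N}$, which is $1$ if $N=0$. Then $u_v$ is the total weight of the words
ending in $v$. Choose such a word with probability proportional to its weight, and read it
backwards: $z_j=x_{N-j}$. This \emph{backward walk} from $v$ is a Markov chain. It moves from $j$
to $i$ with probability $u_ib_{ij}/u_j$ and stops at $j$ with probability $1/u_j$, because the
product of these probabilities telescopes to the weight divided by $u_v$.

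The number $y_v$ is the expected number of positions $l\ge1$ with $x_l=v$ in a $B$-walk, summed
over all starting points. Let $y'_v$ be its value after some levels of the form $[S]$. Since
survival depends only on the prefix, $y'_v$ is the total weight of the words with $N\ge1$ that end
in $v$ and whose last position survives. Thus $y'_v\le y_v$, and for $y_v>0$,
\begin{equation}\label{ratio}
y'_v/y_v=\Pr(\text{position $N$ survives}\mid N\ge1).
\end{equation}

\emph{Step 2: choice of the levels.} Draw $C,S_1,\dots,S_h$ with $E=\emptyset$. Let $F$ be the set of
all $v\notin C$ such that the backward walk $z_0z_1\cdots z_N$ from $v$ is clean with probability at
least $1/2$. By Lemma \ref{clean}, a given $v$ lies outside $F$ with probability at most
$(4+\ln w)/w$. We can therefore fix the sets so that
\begin{equation}\label{outside}
\sum_{v\notin F}y_v^{\,\nu}\le\frac{4+\ln w}{w}\,\Phi.
\end{equation}
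Apply $[S_1],\dots,[S_h]$, and then apply $[F]$ exactly $t$ times.

\smallskip
\emph{Step 3: decay on $F$.} Put $T=2^t$. We claim that
\begin{equation}\label{inside}
y'_v\le2^{2-T}y_v\qquad(v\in F).
\end{equation}
Consider the backward walk from $v$. Let $\tau$ be the first index with $z_\tau\in C$, and let
$\tau=N+1$ if there is none. Let $\sigma_1$ be the first index $j\ge1$ with $z_j\in F$. Let
$\sigma_{c+1}$ be the first index $j>\sigma_c$ such that $z_j\in F$ and $\{z_{\sigma_c},\dots,z_j\}$ is not
separated by $S_1,\dots,S_h$. These stopping times are infinite if no such index exists.

If $\sigma_c<\tau$ and the word $z_{\sigma_c}\cdots z_N$ is clean, then $\sigma_{c+1}\ge\tau$. Since
$z_{\sigma_c}\in F$, the strong Markov property gives
$\Pr(\sigma_{c+1}<\tau)\le\frac12\Pr(\sigma_c<\tau)$. Also, $\sigma_1<\tau$ implies $N\ge1$. Hence
\begin{equation}\label{geom}
\Pr(\sigma_{T-1}<\tau)\le2^{2-T}\Pr(N\ge1).
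\end{equation}

Now suppose that $N\ge1$ and that position $N$ survives all $h+t$ thinnings. By Lemma
\ref{words}(c), the last $T$ survivors of the first $h$ thinnings carry letters from $F$. Let
$0=j_1<\dots<j_T$ be their backward indices. If $\tau\le j_T$, then by Lemma \ref{words}(b) one of
them would carry the letter $z_\tau\in C$, which is impossible. So $j_T<\tau$.

By the definition of $\sigma_{c+1}$ and Lemma \ref{words}(a), each interval $[\sigma_c,\sigma_{c+1})$
contains at most one of $j_2,\dots,j_T$. As $j_2\ge\sigma_1$, it follows that
$\sigma_{T-1}\le j_T<\tau$. Now \eqref{ratio} and \eqref{geom} prove \eqref{inside}.

The choice of $t$ gives $2^{\nu(2-T)}\le1/w$. By \eqref{outside} and \eqref{inside}, the new value of
$\Phi$ is at most $\psi\Phi$, as required.
\end{proof}

The two bounds match, which answers the question of Section 1.

\begin{theorem}\label{main}
Let $n\ge3$, $\kappa\ge5$ and $k=\log_2(\ln\kappa/\ln n)$. The following hold uniformly for
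$0\le\gamma\le1$ and $0<\omega\le1$.
\begin{enumerate}
\item[(a)] If $k\le5$, then $m(n,\kappa)\asymp\ln\kappa$.
\item[(b)] If $5\le k\le n+2$, then $m(n,\kappa)\asymp k\ln n/\ln k$.
\item[(c)] If $k\ge n+2$, then $m(n,\kappa)=n-1$.
\item[(d)] If $k\to\infty$ and $\ln n/\ln k\to\infty$, then
\[
m(n,\kappa)=(1+o(1))\,\frac{k\ln n}{\ln k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (a) and (c) are in Theorem \ref{classical}. For the lower bound in (c), use
Theorem \ref{lower} with $w=n$ and $r=1$. For (a), take $w=3$ and
$r=\lfloor\ln\kappa/(32\ln3)\rfloor$. Then $3^r\le\kappa^{1/32}\le n$, so $m(n,\kappa)\ge r+1$ if $r\ge1$. This
also holds for $r=0$: by Lemma \ref{basic}(b), the matrix of order $2$ with $b_{12}=b_{21}=4/5$ is
not fast.

Let $5\le k\le n+2$. Theorem \ref{lower} applies with $w=\lfloor k\rfloor-2\in[3,n]$ and
$r=\lfloor\ln n/\ln w\rfloor\ge1$. It gives
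\[
m(n,\kappa)\ge(\lfloor k\rfloor-4)\max\left\{1,\left\lfloor\frac{\ln n}{\ln k}\right\rfloor\right\},
\]
and the lower bounds in (b) and (d) follow.

For the upper bounds, first let $k$ exceed a large absolute constant. In Theorem \ref{upper} take
\begin{equation}\label{choice}
w=\left\lfloor\frac{k}{\ln^2k}\right\rfloor,\qquad\nu=\frac{\ln n}{\ln k\,\ln(2\kappa)}.
\end{equation}
Then $1\le\nu^{-1}\le2^{k+1}\ln k$, and so
\[
t\le k+O(\ln\ln k),\qquad h=O(k/\ln k),\qquad\ln(1/\psi)=\ln k-O(\ln\ln k).
\]
The numerator in \eqref{ub} equals $(1+1/\ln k)\ln n$. Therefore
\[
m(n,\kappa)\le\Bigl(1+O\Bigl(\frac{\ln\ln k}{\ln k}\Bigr)\Bigr)\,k\,\Bigl(\frac{\ln n}{\ln k}+1\Bigr),
\]
with an absolute implied constant. This proves (d). It also proves (b) for large $k$, since
$\ln n/\ln k\ge1/2$ in that range. For the remaining bounded values of $k$, Theorem
\ref{classical} gives $m(n,\kappa)\le\lceil2^k\log_2n\rceil=O(\ln n)$.
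\end{proof}

For $\kappa=2^n$ we have $k=(1+o(1))\log_2n$. Theorem \ref{main}(d) and Theorem \ref{classical} with
$N=n$ then give
\[
m(n,2^n)=(1+o(1))\frac{(\log_2n)^2}{\log_2\log_2n},\qquad\hat m(n,2^n)=n-O(\ln n).
\]

Theorem \ref{upper} is an existence statement, since its sets $F$ depend on $A^{-1}$. For strictly
diagonally dominant matrices they can be read off from row sums, at the price of a larger $t$.

\begin{theorem}\label{rule}
Let $A$ be as in \eqref{A}, with $A\one\ge\kappa^{-1}\one$. Let $w\ge16$ be an integer, and put
$t=\lceil\log_2\log_2(4n\kappa)\rceil$. Starting from $E=\emptyset$, repeat the following stage of $h+t$
levels.
\begin{enumerate}
\item[1.] Draw $C\supseteq E$ and $S_1,\dots,S_h$ as above, and apply $[S_1],\dots,[S_h]$.
\item[2.] For the current matrix, let $F=\{i\notin C:\sum_{j\notin C}b_{ij}\le1/2\}$.
\item[3.] Apply $[F]$ exactly $t$ times, and replace $E$ by $E\cup F$.
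\end{enumerate}
Once $E=V$, the current matrix satisfies $\|B\|_\infty\le1/2$ and hence is fast. This happens within
$r$ stages with probability at least $1-n\psi^r$.
\end{theorem}

\begin{proof}
Consider a clean word that starts at $i\notin C$, and thin it by $S_1,\dots,S_h$. By Lemma
\ref{words}(a), only position $0$ survives before the first letter from $C$. By Lemma
\ref{words}(b), that letter survives if it exists. So the second letter of the thinned word, if
there is one, lies in $C$. The sum in step 2 is therefore at most the probability that the walk
from $i$, for the matrix at the start of the stage, is not clean. By Lemma \ref{clean}, each
$i\notin E$ joins $F$ with probability at least $1-\psi$, whatever happened in earlier stages. This
proves the last assertion.

Now fix all the sets. By Lemma \ref{basic}(d), a walk for the matrix in step 2 has at most $\kappa$
positions on average, from any starting point. A letter from $F$ is followed by $2^t-1$ further
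letters from $F$ with probability at most $2^{1-2^t}$. By Lemma \ref{words}(c), after step 3 the
expected number of noninitial positions with letters in $F$ is at most
$\kappa2^{1-2^t}\le1/(2n)$. Later thinnings can only decrease this number. The sets $F$ are
disjoint, so at most $n$ of them are nonempty. When they cover $V$, a walk for the current matrix
makes a step with probability at most $1/2$. This says that $\|B\|_\infty\le1/2$.
\end{proof}

Take $w$ as in \eqref{choice} and $r=\lceil\ln n/\ln(1/\psi)\rceil+1$. Suppose that the hypotheses of
Theorem \ref{main}(d) hold and that $\ln\ln n=o(k)$, as they do for $\kappa=2^n$. Then
$t=(1+o(1))k$, and the rule succeeds within $(1+o(1))k\ln n/\ln k$ levels with probability
$1-o(1)$. This is asymptotically optimal in the worst case, because the matrices of Theorem
\ref{lower} satisfy the hypothesis of Theorem \ref{rule}.

\section{A numerical example}

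The numbers in this section are evaluations of proved bounds, not the output of floating-point
experiments. They show that the doubly logarithmic dependence on $\kappa$ is already visible at a
moderate order.

Let $n=100$, let $b_{ij}=(1-1/\kappa)/99$ for $i\ne j$, and consider the Jacobi method. With
$P=I+L+U$, inequality \eqref{complete} shows that at least $\ln(\kappa/2)/\ln(99/49)$ levels are
needed to reach $\rho(B)\le1/2$.

Now omit the first column of $L+U$ from every preconditioner, that is, apply $[F]$ with
$F=\{2,\dots,100\}$ a total of $t$ times. Initially, a letter from $F$ is followed by another one
with probability at most $98/99$. In a word with at least three letters, one of the positions
$1$ and $2$ carries a letter from $F$. The count in the proof of Theorem \ref{rule} therefore
gives, for the final matrix,
\[
\rho(B)^2\le\|B^2\|_\infty\le\kappa\,(98/99)^{2^t-1}.
\]
So it suffices that $2^t\ge1+99\ln(4\kappa)$. Table 1 compares the two choices.

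\begin{table}[ht]
\caption{Numbers of levels for reaching $\rho(B)\le1/2$ when $n=100$.}
\begin{center}
\begin{tabular}{lcccc}\hline
$\kappa$ & $10^{6}$ & $10^{12}$ & $10^{24}$ & $10^{48}$\\\hline
$I+L+U$: at least & 19 & 39 & 78 & 157\\
First column omitted: at most & 11 & 12 & 13 & 14\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion and future work}

For nonsingular M-matrices, we have determined up to a constant factor the worst-case number of
levels from the class \eqref{P} that make the AOR method fast. In the range of Theorem
\ref{main}(d) we have also found the leading constant. The choice $\alpha_{ij}=1$ has the optimal
worst-case order when $\kappa$ is bounded by a fixed power of $n$, and loses an unbounded factor
when $\ln\kappa/\ln n\to\infty$. Parameters in $\{0,1\}$ that depend only on the column index attain
the optimal order throughout.

We have counted levels and not arithmetic operations. A level may create fill-in and cost a dense
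matrix product, so it would be useful to know the answer under a sparsity constraint. We also
leave open whether the bound of Theorem \ref{main}(b) can be attained by parameters that depend
only on $n$ and $\kappa$, and what the corresponding bound is for the block method of \cite{DY}.

\end{document}
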